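\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{bm,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\combset}{\mathcal{C}}
\newcommand{\alg}{\mathcal{B}}
\newcommand{\hist}{\mathcal{F}}
\newcommand{\relaxset}{\mathop{\rm relax}(\combset)}
\newcommand{\vc}{\bm{c}}
\newcommand{\vl}{\bm{\ell}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vg}{\bm{g}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Dimension-free online combinatorial linear optimization\\
via metarounding in smooth environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known conversions of an $\alpha$-approximation algorithm for a finite class
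$\combset\subset[0,1]^n$ into an online algorithm have regret polynomial in $n$.
We remove this dependence for $\kappa$-smooth environments, in which each loss
vector is non-negative, has $L_1$-norm at most one, and has conditional mean
below a fixed unknown vector of total mass $\kappa$.
For fixed $\alpha$ and $\epsilon>0$, our metarounding-based algorithm turns any
$\alpha$-approximation algorithm into a player with $(1+\epsilon)\alpha$-regret
$O(\sqrt{\kappa T\ln|\combset|\ln T})$.
When $\mathrm{polylog}(T)\le\ln|\combset|\le T/\kappa$, this is optimal up to
logarithmic factors among conversions with polynomially many calls.
For a relax-based algorithm with a solvable relaxation and an oblivious
environment, we attain nearly the same bound with $\epsilon=0$.
Without a relaxation, $\epsilon=0$ forces regret $\Omega(T^{3/4})$ if $\alpha>1$
and the approximation algorithm may change between rounds.
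\end{abstract}

\section{Introduction}
Many online decision problems have a set of solutions over which we can optimize
only approximately. Set covers, tours, and classes of prediction rules are
typical examples. Let $\combset\subset[0,1]^n$ be a finite class of solutions.
We study the following game. In round $t=1,\dots,T$,
(i) the player picks $\vc_t\in\combset$,
(ii) the environment shows $\vl_t\in\real^n_+$ with $\|\vl_t\|_1\le1$, and
(iii) the player pays $\vc_t\cdot\vl_t$.
For a ratio $\rho\ge1$, the $\rho$-regret is
\[
    R_T(\rho)=\E\left[\sum_{t=1}^T\vc_t\cdot\vl_t-\rho L^\star\right],
    \qquad
    L^\star=\min_{\vc\in\combset}\sum_{t=1}^T\vc\cdot\vl_t .
\]

Two lines of work build a player from an offline algorithm.
The first accepts an $\alpha$-approximation algorithm.
It includes the conversions based on gradient
descent~\cite{kkl,garber,hhll} and those based on
metarounding~\cite{cv,fht,mht}.
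Mitsuboshi, Hatano, and Takimoto~\cite{mht} showed that metarounding can be done
by boosting, with a number of calls that is logarithmic in $n$ when the entries
of the input are bounded away from zero.
However, all these conversions learn a vector in $\real^n$, and their regret
bound in the game above is $O(\sqrt{nT})$.
This says nothing when the coordinates are the possible pairs of a context and
an action, because $n$ is then exponentially large.

The second line obtains regret that depends on $d=\ln|\combset|$ in place of $n$.
This is computationally impossible in the worst case~\cite{hk}, so the
environment is assumed to be \emph{smooth}~\cite{rst,hhsy,bdgr,vbrs}.
Independent contexts from one distribution with adversarial costs are a special
case. These algorithms need an offline algorithm that is exact, or exact up to
a small additive error.

This paper obtains both benefits at once.
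For a $\kappa$-smooth environment (Assumption~\ref{as:smooth}) and fixed
$\alpha$, we convert \emph{any} $\alpha$-approximation algorithm into a player with
\[
    R_T\bigl((1+\epsilon)\alpha\bigr)
    =O\left(\epsilon^{-3/2}\sqrt{\kappa dT\ln T}\right)
    \qquad(0<\epsilon\le1).
\]
The environment may be adaptive. The player needs no relaxation and no knowledge
of $\alpha$, $\kappa$, or the distribution of the contexts, and its number of
calls does not depend on $n$.
Tuning $\epsilon$ gives $R_T(\alpha)=\tilde O((\kappa d)^{1/5}T^{4/5})$, where
$\tilde O$ and $\tilde\Omega$ hide powers of $\ln T$.
As far as we know, no sublinear bound independent of $n$ was known for general
approximation algorithms, even with i.i.d.\ contexts.

There are three technical contributions.
The first is a new use of metarounding (Theorem~\ref{thm:main}).
We do not round the output of an online algorithm.
We round the list of prices that the player has paid so far, and we use each
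\emph{failure} of metarounding as a proof that those prices were fair.
The second removes $\epsilon$ when the algorithm is relax-based, the relaxation
can be solved, and the environment is oblivious (Theorem~\ref{thm:relax}).
The third is a pair of lower bounds.
The rate $\sqrt{\kappa dT}$ is optimal up to logarithmic factors for players with
polynomially many calls, if $\mathrm{polylog}(T)\le d\le T/\kappa$
(Theorem~\ref{thm:lower}).
If the offline algorithm may change between rounds, which both upper bounds
allow, then $\epsilon$ cannot be removed without a relaxation
(Theorem~\ref{thm:separation}).
Table~\ref{tab:comparison} collects the bounds.

\begin{table}[h]
\centering\small
\caption{Regret for fixed $\alpha$ and $\epsilon$, with $d=\ln|\combset|$.
The two lower bounds hold for polynomially many calls, in the parameter ranges
given in the theorems.}
\label{tab:comparison}
\begin{tabular}{lllcl}
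\toprule
Result & Offline algorithm & Environment & Ratio & Regret\\
\midrule
\cite{kkl,garber,hhll} & any & any & $\alpha$ & $O(\sqrt{nT})$\\
\cite{fht,mht} & relax-based & any & $\alpha+\epsilon$ & $O(\sqrt{nT})$\\
\cite{hhsy} & exact, binary labels & smooth, $\bm\nu$ known & $1$
    & $\tilde O(\kappa^{1/4}\sqrt{dT})$\\
\cite{vbrs} & exact, binary labels & smooth & $1$ & $\tilde O(d\sqrt{\kappa T})$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & any & smooth & $(1+\epsilon)\alpha$
    & $\tilde O(\sqrt{\kappa dT})$\\
\textbf{Theorem~\ref{thm:relax}} & relax-based, with solver & smooth, oblivious
    & $\alpha$ & $\tilde O(\sqrt{\kappa dT})$\\
\textbf{Theorem~\ref{thm:lower}} & exact, non-negative costs & smooth, oblivious
    & any & $\tilde\Omega(\sqrt{\kappa dT})$\\
\textbf{Theorem~\ref{thm:separation}} & round-dependent, $\alpha>1$
    & smooth, oblivious & $\alpha$ & $\tilde\Omega(d^{1/4}T^{3/4})$\\
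\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
We assume $T\ge3$ and $d=\ln|\combset|\ge1$.
A class of non-negative integer vectors fits our setting after division by its
largest entry. We write $c(i)$ for the $i$th entry of $\vc$ and $\bm e_i$ for the
$i$th basis vector. The symbol $\bot$ is a dummy coordinate, at which every vector
is zero. A \emph{mixture} is the average of a list of elements of $\combset$.
To draw from a mixture is to pick a uniform element of its list.

\begin{definition}[Approximation algorithms]
An $\alpha$-approximation algorithm $\alg$ maps each $\vw\in\real^n_+$ to an
element of $\combset$ such that
$\alg(\vw)\cdot\vw\le\alpha\min_{\vc\in\combset}\vc\cdot\vw$.
It is relax-based if this holds with the minimum taken over a fixed compact convex
set $\relaxset$ with $\combset\subset\relaxset\subset\real^n_+$.
A solver for the relaxation maps each $\vw\in\real^n_+$ to a minimizer of
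$\bm y\cdot\vw$ over $\bm y\in\relaxset$.
\end{definition}

We call $\alg$ \emph{round-dependent} if the calls in round $t$ are answered by
$\alg_t$, for a sequence $\alg_1,\dots,\alg_T$ that is fixed in advance and
satisfies the same guarantee.
The player learns about $\combset$ only through its calls.
Our players use cost vectors with at most $T$ non-zero entries, and they read
solutions only at coordinates that have occurred in a loss vector.
So no vector of length $n$ has to be written out.

In each round, the environment chooses a distribution for $\vl_t$ as a function of
everything that happened in earlier rounds, and $\vl_t$ is drawn from it
independently of $\vc_t$. The environment is \emph{oblivious} if these
distributions are fixed in advance.

\begin{assumption}[$\kappa$-smooth environment]\label{as:smooth}
Let $\kappa\ge1$. There is a fixed $\bm\nu\in\real^n_+$ with
$\|\bm\nu\|_1\le\kappa$ such that every distribution chosen by the environment has
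mean at most $\bm\nu$ in each coordinate.
\end{assumption}

Every environment is $n$-smooth. The main example with small $\kappa$ is
prediction with $A$ actions. Here the coordinates are pairs $(x,a)$ of a context
and an action, and a policy is the indicator vector of the pairs that it uses.
Suppose that the conditional law of the context $x_t$ is at most $\mu/\sigma$ for
some distribution $\mu$, and that the costs of the actions are chosen arbitrarily
in $[0,1]$ after $x_t$ is drawn. After dividing the costs by $A$,
Assumption~\ref{as:smooth} holds with $\kappa=1/\sigma$.
For i.i.d.\ contexts, $\kappa=1$.
The algorithm $\alg$ is then an $\alpha$-approximate minimizer of the weighted
empirical cost.

Both of our players replace $\vl_t$ by one \emph{sampled coordinate} $z_t$.
It equals $i$ with probability $\ell_t(i)$, and $\bot$ with the remaining
probability.

\section{Related Work}
Metarounding is due to Carr and Vempala~\cite{cv}.
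Fujita et al.~\cite{fht} applied it to online prediction and implemented it by
boosting. For $0/1$ classes, the algorithm of Mitsuboshi et al.~\cite{mht} takes
$O(M^2\ln(n)/\epsilon^2)$ calls, where $1/M$ is the smallest positive entry of the
input. Garber~\cite{garber} and Hazan et al.~\cite{hhll} handle general
approximation algorithms by a routine that either decomposes a point or separates
it from $\alpha\combset$. Our Proposition~\ref{prop:meta} is a routine of this
kind, with the standard exponential-weights analysis~\cite{pst}.
We claim no novelty for it.

\subsection{Smoothed online learning}
Smooth environments were introduced in~\cite{rst}.
Algorithms that use exact empirical risk minimization are known for a known base
measure~\cite{hhsy,bdgr}, for unknown i.i.d.\ contexts~\cite{bh}, and for an
unknown base measure~\cite{vbrs}.
Approximation has been handled in related oracle models by optimizing exactly over
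a relaxed or a restricted class~\cite{bistro,dudik}.
Our Theorem~\ref{thm:relax} also solves a relaxation, but its bound does not
depend on the complexity of the relaxation.

Lemma~\ref{lem:count} is close in spirit to the analyses of smooth data
in~\cite{brs,blanchard}. We combine it with the sampling argument from the margin
theory of boosting~\cite{sfbl}.
The proof of Theorem~\ref{thm:relax} uses the be-the-leader inequality~\cite{kv}
and the coverage potential of~\cite{xie}.
It also hides a new point in a random sample, as in~\cite{hhsy}, where the sample
consists of artificial points.

\subsection{Lower bounds for oracle algorithms}
Hazan and Koren~\cite{hk} hide a sequence of leaders from an optimization oracle,
and both of our lower bounds follow this plan.
The lower bound for smooth environments in~\cite{hhsy} applies to running time
$o(\sqrt{d/\sigma})$, whereas ours allow superpolynomially many calls.
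Wu~\cite{wu} proved a lower bound against polynomially many calls in the different
setting of realizable transductive classification.

\section{Main idea}
The earlier metarounding algorithms are given a point of $\relaxset$, which
guarantees that they succeed. We apply metarounding with no such guarantee.

Whenever the player pays $p$ at a coordinate $z$, it keeps a \emph{receipt}.
The receipt asks all later mixtures to cost slightly less than $p$ at $z$.
If metarounding cannot meet these requests, it proves that the receipts are, in a
weighted sense, at most $(1+\epsilon)\alpha$ times the cost of \emph{every}
solution. We charge that part of the receipts to the best solution.
The regret then comes from the receipts that are still open at the end.
Each of them records a price that its coordinate never reaches again.
We show that a smooth environment can produce only few such prices.

\subsection{Metarounding with certificates}

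\begin{algorithm}[t]
\caption{Metarounding with certificates}
\label{alg:meta}
\begin{algorithmic}[1]
\REQUIRE a finite set $S$, coordinates $z_s\in[n]$ and prices $b_s>0$ for
    $s\in S$, and accuracy $\gamma\in(0,1]$.
\STATE If $S=\emptyset$, return the mixture $\alg(\bm0)$.
\STATE Set $b=\min_s b_s$, $K=\lceil4\ln(|S|+1)/(\gamma^2b)\rceil$, and $u_s=1$
    for all $s\in S$.
\FOR{$r=1,\dots,K$}
\STATE Set $w_s=u_s/b_s$ for all $s$, and call
    $\vc_r=\alg(\sum_s w_s\bm e_{z_s})$.
\STATE If $\sum_s w_sc_r(z_s)\ge\sum_s w_sb_s$, return the \emph{certificate}
    $(w_s)_{s\in S}$.
\STATE Update $u_s\gets u_s\exp\bigl(\gamma b\,c_r(z_s)/(2b_s)\bigr)$ for all $s$.
\ENDFOR
\STATE Return the mixture $\vx=\frac1K\sum_r\vc_r$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:meta}
If Algorithm~\ref{alg:meta} returns a mixture $\vx$, then
$x(z_s)\le(1+\gamma)b_s$ for all $s\in S$. If it returns a certificate, then
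\begin{equation}\label{eq:certificate}
    \sum_{s\in S}w_sb_s\le\alpha\sum_{s\in S}w_sc(z_s)
    \qquad\text{for all }\vc\in\combset .
\end{equation}
If $\alg$ is relax-based, then (\ref{eq:certificate}) holds for all
$\vc\in\relaxset$.
\end{proposition}
\begin{proof}
The claims about certificates follow from the stopping test and the guarantee of
$\alg$. Suppose that the test never succeeds, and let $\eta=\gamma/2$.
In iteration $r$, the numbers $y_s=b\,c_r(z_s)/b_s$ lie in $[0,1]$ and satisfy
$\sum_s u_sy_s<b\sum_s u_s$.
Since $e^{\eta y}\le1+\eta(1+\eta)y$ on $[0,1]$, the sum $\sum_s u_s$ grows by a
factor of at most $e^{\eta(1+\eta)b}$. At the end,
\[
    \exp\bigl(\eta bK\,x(z_s)/b_s\bigr)=u_s\le|S|\,e^{\eta(1+\eta)bK}.
\]
Thus $x(z_s)/b_s\le1+\eta+\ln|S|/(\eta bK)\le1+\gamma$.
\end{proof}

\subsection{Settling the receipts}
Algorithm~\ref{alg:main} is our player. The set $S$ holds the open receipts, and
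$m_s$ is the fraction of receipt $s$ that has not yet been charged.

\begin{algorithm}[t]
\caption{Online metarounding with receipts}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\epsilon,\beta\in(0,1]$ and an approximation algorithm $\alg$.
\STATE Set $S=\emptyset$ and $\gamma=\epsilon/3$.
\FOR{$t=1,\dots,T$}
\WHILE{Algorithm~\ref{alg:meta} on $(z_s,b_s)_{s\in S}$ with accuracy $\gamma$
    returns a certificate $(w_s)_{s\in S}$}
\STATE Set $\tau=\min_{s\in S}m_s/w_s$ and $m_s\gets m_s-\tau w_s$ for all
    $s\in S$.
\STATE Remove from $S$ every $s$ with $m_s=0$.
\ENDWHILE
\STATE Let $\vx_t$ be the returned mixture. Play $\vc_t$ drawn from $\vx_t$.
\STATE Observe $\vl_t$, sample $z_t$, and set $p_t=x_t(z_t)$.
\STATE If $p_t>\beta$, add $t$ to $S$ with $b_t=p_t/(1+\epsilon)$ and $m_t=1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:account}
Let $S^\star$ be the set $S$ after round $T$. Then
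\begin{equation}\label{eq:account}
    \sum_{t=1}^Tp_t\le(1+\epsilon)\alpha\min_{\vc\in\combset}\sum_{t=1}^Tc(z_t)
    +\beta T+\sum_{s\in S^\star}p_s .
\end{equation}
Moreover, $x_t(z_s)\le(1-\gamma)p_s$ whenever $s\in S^\star$ and $s<t\le T$.
\end{lemma}
\begin{proof}
Multiply (\ref{eq:certificate}) by $\tau$ and sum over all certificates.
With the final values of $m_s$, and with $s$ ranging over all receipts, we get
\[
    \sum_s(1-m_s)b_s\le\alpha\sum_s(1-m_s)c(z_s)\le\alpha\sum_{t=1}^Tc(z_t)
    \qquad\text{for all }\vc\in\combset .
\]
Now $p_s=(1+\epsilon)(1-m_s)b_s+m_sp_s$, where $m_s=0$ outside $S^\star$.
The rounds without a receipt contribute at most $\beta T$.
This proves (\ref{eq:account}).
A receipt $s\in S^\star$ is open in every later round.
So Proposition~\ref{prop:meta} gives
$x_t(z_s)\le\frac{1+\epsilon/3}{1+\epsilon}p_s\le(1-\gamma)p_s$.
\end{proof}

\subsection{Counting the open receipts}
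The next lemma is the only place where Theorem~\ref{thm:main} uses smoothness.

\begin{lemma}\label{lem:count}
Let $\mathcal G$ be a family of functions from $[n]$ to a set of at most $L$
values, with $\ln|\mathcal G|\le G$ for some $G\ge1$.
Let $(\hist_t)$ be a filtration such that $f_t\in\mathcal G$ is
$\hist_t$-measurable, $z_t$ is $\hist_{t+1}$-measurable, and
$\Pr[z_t=i\mid\hist_t]\le\nu(i)$ for all $i\in[n]$.
Let $N$ be the number of $s\in[T]$ such that $z_s\ne\bot$ and
$f_t(z_s)\ne f_s(z_s)$ for all $s<t\le T$. Then
$\E[N]\le3\sqrt{\kappa LGT}$.
\end{lemma}
\begin{proof}
If $2\kappa L\ge GT$, then $N\le GT\le\sqrt{2\kappa LGT}$.
Otherwise let $q=\sqrt{2\kappa L/(GT)}<1$.
Put each $t\in[T]$ into a set $I$ with probability $q$, independently of
everything else.

First fix $I$. For a tuple $\phi=(\phi_t)_{t\in I}\in\mathcal G^I$, define
\begin{align*}
    B_s(\phi)&=\{i\in[n]\mid \phi_t(i)\ne f_s(i)
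        \text{ for all }t\in I\text{ with }t>s\},\\
    X(\phi)&=\sum_{s=1}^T\Bigl(\bm1[z_s\in B_s(\phi)]-2\nu(B_s(\phi))\Bigr),
\end{align*}
where $\nu(B)=\sum_{i\in B}\nu(i)$.
The set $B_s(\phi)$ is $\hist_s$-measurable, so
$\E[e^{\bm1[z_s\in B_s(\phi)]}\mid\hist_s]\le1+(e-1)\nu(B_s(\phi))
\le e^{2\nu(B_s(\phi))}$.
Hence $\E[e^{X(\phi)}]\le1$, and Jensen's inequality gives
$\E[\max_\phi X(\phi)]\le|I|G$.
Let $f=(f_t)_{t\in I}$ be the realized tuple.
Every $s$ counted by $N$ has $z_s\in B_s(f)$, so
\[
    N\le\max_\phi X(\phi)+2\sum_{s=1}^T\nu(B_s(f)).
\]

Next fix $f_1,\dots,f_T$ and average over $I$.
For a coordinate $i$ and a value $l$, list the times $s$ with $f_s(i)=l$ from the
last to the first. The $j$th of them has $i\in B_s(f)$ with probability
$(1-q)^{j-1}$. Summing over $j$, $l$, and $i$ gives
$\E[\sum_s\nu(B_s(f))]\le\kappa L/q$.
Therefore $\E[N]\le qTG+2\kappa L/q\le3\sqrt{\kappa LGT}$.
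\end{proof}

\begin{theorem}\label{thm:main}
Let $\alg$ be any $\alpha$-approximation algorithm, possibly round-dependent.
In every $\kappa$-smooth environment, Algorithm~\ref{alg:main} satisfies
\[
    R_T\bigl((1+\epsilon)\alpha\bigr)
    \le\beta T+2\alpha\sqrt{dT}
    +O\left(\epsilon^{-3/2}\sqrt{\kappa dT\ln T}\right).
\]
It makes $O(T\ln(T)/(\beta\epsilon^2))$ calls in total.
The hidden constants are absolute.
\end{theorem}
\begin{proof}
Each certificate removes a receipt, so Algorithm~\ref{alg:meta} runs at most $2T$
times. All prices are at least $\beta/2$. This gives the number of calls.

We have $\E[\vc_t\cdot\vl_t]=\E[p_t]$.
For each $\vc$, the terms $c(z_t)-\vc\cdot\vl_t$ are martingale differences with
range at most one. By Hoeffding's lemma and the maximal inequality,
$\E[\min_{\vc}\sum_tc(z_t)]\le\E[L^\star]+\sqrt{dT/2}$.
By Lemma~\ref{lem:account}, it remains to bound $\E[\sum_{s\in S^\star}p_s]$.

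Fix $\theta\in\{1/2,1/4,\dots\}$, and let $N_\theta$ be the number of
$s\in S^\star$ with $\theta<p_s\le2\theta$. Put
\[
    \Delta=\gamma\theta/3,\qquad k=\lceil135\ln(T)/(\gamma^2\theta)\rceil .
\]
For the analysis only, let $\tilde\vx_t$ be the average of $k$ independent draws
from $\vx_t$, made before $\vl_t$ is drawn. These draws have no effect on the game.
Condition on the whole game. If $x_t(z_s)\le2\theta$, Bernstein's inequality gives
\[
    \Pr\bigl[|\tilde x_t(z_s)-x_t(z_s)|>\Delta\bigr]
    \le2e^{-k\Delta^2/(5\theta)}\le2T^{-3}.
\]
So, with probability at least $1-2/T$, the error is at most $\Delta$ for all such
pairs $(s,t)$. On this event, let $s$ be counted by $N_\theta$ and let $t>s$.
Lemma~\ref{lem:account} gives $x_t(z_s)\le p_s-3\Delta$, and hence
\[
    \tilde x_t(z_s)+\Delta\le p_s-\Delta\le\tilde x_s(z_s)\le3\theta .
\]
Thus the functions $f_t(i)=\lfloor\min\{\tilde x_t(i),3\theta\}/\Delta\rfloor$
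satisfy $f_t(z_s)\ne f_s(z_s)$.
They take at most $10/\gamma$ values and belong to a fixed family of size at most
$|\combset|^k$. Apply Lemma~\ref{lem:count}, with $\hist_t$ generated by the first
$t-1$ rounds and $\tilde\vx_1,\dots,\tilde\vx_t$. We get
\[
    \E[N_\theta]\le3\sqrt{10\kappa kdT/\gamma}+2
    =O\left(\sqrt{\frac{\kappa dT\ln T}{\gamma^3\theta}}\right).
\]
Finally, $\sum_{s\in S^\star}p_s\le\sum_\theta2\theta N_\theta$, and
$\sum_\theta\sqrt\theta<3$.
\end{proof}

The choice $\beta=T^{-1/2}$ gives the bound in the introduction.
Since the player's loss is at most $T$, a bound
$R_T((1+\epsilon)\alpha)\le B$ with $B\ge0$ implies
$R_T(\alpha)\le\epsilon T+B$.
So if $\kappa d\ln T\le T$, the choice
$\epsilon=\beta=(\kappa d\ln(T)/T)^{1/5}$ gives
\begin{equation}\label{eq:exact-ratio}
    R_T(\alpha)=O\left((\kappa d\ln T)^{1/5}T^{4/5}+\alpha\sqrt{dT}\right).
\end{equation}

\subsection{Relax-based algorithms}
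Now suppose that $\alg$ is relax-based, and that the player knows $\alpha$ and has
a solver for the relaxation. For a multiset $D$ of coordinates, let $\bm y_D$ be
the solver's answer for the costs $\sum_{i\in D}\bm e_i$.
Run Algorithm~\ref{alg:meta} on $D$ with accuracy $\gamma=T^{-1/2}$ and prices
$\alpha y_D(i)+\gamma$. Inequality (\ref{eq:certificate}) would fail at $\bm y_D$,
so the output is a mixture $\bm h_D$. Since $h_D(i)\le1$,
\begin{equation}\label{eq:dominate}
    h_D(i)\le\alpha y_D(i)+2T^{-1/2}\qquad\text{for all }i\in D .
\end{equation}
The player keeps only a random part of its data.
Let $Z_t=z_t$ with probability $q=1/(6+2\ln T)$, and $Z_t=\bot$ otherwise.
Let $D_t$ be the multiset of those $Z_1,\dots,Z_t$ that differ from $\bot$.
In round $t$, the player draws $\vc_t$ from $\bm h_{D_{t-1}}$.

\begin{theorem}\label{thm:relax}
Let $\alg$ be relax-based, possibly round-dependent.
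In every oblivious $\kappa$-smooth environment, this player satisfies
$R_T(\alpha)=O(\sqrt{\kappa dT}\ln T)$.
In each round it calls the solver once and $\alg$ at most $O(T^{3/2}\ln T)$ times.
\end{theorem}
\begin{proof}
The number of calls is immediate.
Let $\vg_t=\E[\vl_t]$ and $\bm G_t=\sum_{s\le t}\vg_s$.
The variables $Z_t$ are independent, and $\Pr[Z_t=i]=qg_t(i)$.
We write $D+i$ for $D$ with one more copy of $i$.

\emph{Step 1: a player who sees the next coordinate.}
The optimal value of the relaxation grows by at least $y_{D_t}(Z_t)$ when $Z_t$ is
added. Thus $\sum_ty_{D_t}(Z_t)\le\sum_tc^\star(Z_t)$, where $\vc^\star$ attains
$L^\star$. The right side has expectation $q\E[L^\star]$, since the environment is
oblivious. Dividing by $q$ and using (\ref{eq:dominate}),
\begin{equation}\label{eq:leader}
    \sum_{t=1}^T\sum_ig_t(i)\,\E[h_{D_{t-1}+i}(i)]
    \le\alpha\E[L^\star]+2\sqrt T .
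\end{equation}
Here and below, the map $D\mapsto\bm h_D$ in the $t$th term is the one defined by
$\alg_t$.

\emph{Step 2: the next coordinate looks like a stored one.}
Let $\delta_t$ be the total variation distance between the laws of $D_t$ and
$D_{t-1}$. With $r_t(i)=g_t(i)/G_t(i)$ and $0/0=0$, define
\[
    a_t=\bm r_t\cdot\vg_t,\qquad
    e_t=2\delta_t+\sum_{s\le t}(\bm r_t\cdot\vg_s)\delta_s .
\]
Let $D_t^{-s}$ be $D_t$ without $Z_s$.
The multisets $D_t$ and $D_t^{-s}$ arise by adding the same independent points to
$D_s$ and $D_{s-1}$. So the law of $D_t^{-s}$ is within $\delta_s$ of that of
$D_t$, and within $\delta_s+\delta_t$ of that of $D_{t-1}$.
For any function $\Phi(D,i)\in[0,1]$,
\[
    \E\left[\frac1q\sum_{s\le t}r_t(Z_s)\Phi(D_t,Z_s)\right]
    =\sum_{s\le t}\sum_ir_t(i)g_s(i)\,\E[\Phi(D_t^{-s}+i,i)] .
\]
Since $\sum_{s\le t}r_t(i)g_s(i)=g_t(i)$ and $\|\vg_t\|_1\le1$, it follows that
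\begin{equation}\label{eq:swap}
    \left|\E\left[\frac1q\sum_{s\le t}r_t(Z_s)\Phi(D_t,Z_s)\right]
    -\sum_ig_t(i)\,\E[\Phi(D_{t-1}+i,i)]\right|\le e_t-\delta_t .
\end{equation}

We use (\ref{eq:swap}) twice. First let $\Phi(D,i)=F(D)$ with $F(D)\in[0,1]$.
The variable $\frac1q\sum_{s\le t}r_t(Z_s)$ has mean $\|\vg_t\|_1$ and variance at
most $a_t/q$. So the first expectation in (\ref{eq:swap}) is within
$\sqrt{a_t/q}+\delta_t$ of $\|\vg_t\|_1\E[F(D_{t-1})]$. Also,
\[
    \E[F(D_t)]-\E[F(D_{t-1})]
    =q\sum_ig_t(i)\,\E[F(D_{t-1}+i)-F(D_{t-1})].
\]
Taking the supremum over $F$ gives
\begin{equation}\label{eq:tv}
    \delta_t\le q\left(\sqrt{a_t/q}+e_t\right).
\end{equation}
Second, let $\Phi(D,i)=h_D(i)$.
For $\vc\in\combset$, the variable $Y(\vc)=\frac1q\sum_{s\le t}r_t(Z_s)c(Z_s)$ has
mean $\vg_t\cdot\vc$. Its terms are independent and non-negative, and their second
moments sum to at most $a_t/q$.
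From $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get
$\E[e^{\lambda(\vg_t\cdot\vc-Y(\vc))}]\le e^{\lambda^2a_t/(2q)}$ for $\lambda>0$.
Hence $\E[\max_{\vc}(\vg_t\cdot\vc-Y(\vc))]\le\sqrt{2da_t/q}$.
By linearity, the maximum also bounds the value at the mixture $\bm h_{D_t}$.
Together with (\ref{eq:swap}) and
$\E[\vg_t\cdot\bm h_{D_{t-1}}]\le\E[\vg_t\cdot\bm h_{D_t}]+\delta_t$, this yields
\begin{equation}\label{eq:gap}
    \E[\vc_t\cdot\vl_t]
    \le\sum_ig_t(i)\,\E[h_{D_{t-1}+i}(i)]+\sqrt{2da_t/q}+e_t .
\end{equation}

\emph{Step 3: summing the errors.}
If $g_s(i)>0$, then
\[
    \sum_{t\ge s}r_t(i)\le1+\ln\frac{G_T(i)}{g_s(i)}
    \le\ln T+\frac{G_T(i)}{Tg_s(i)} .
\]
So $\sum_{t\ge s}\bm r_t\cdot\vg_s\le\ln T+1$, and
$\sum_te_t\le(3+\ln T)\sum_t\delta_t=\frac1{2q}\sum_t\delta_t$.
By (\ref{eq:tv}), we conclude that $\sum_te_t\le\sum_t\sqrt{a_t/q}$.
Finally, for $\nu(i)>0$, the bound $g_t(i)\le\min\{\nu(i),G_t(i)\}$ gives
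\[
    r_t(i)g_t(i)\le\frac{2\nu(i)g_t(i)}{G_t(i)+\nu(i)}
    \le2\nu(i)\ln\frac{G_t(i)+\nu(i)}{G_{t-1}(i)+\nu(i)} .
\]
Thus $\sum_ta_t\le2\kappa\ln(T+1)$.
By (\ref{eq:leader}), (\ref{eq:gap}), and the Cauchy--Schwarz inequality,
\[
    R_T(\alpha)\le2\sqrt T+(1+\sqrt{2d})\sqrt{2\kappa T\ln(T+1)/q}.
    \qedhere
\]
\end{proof}

\section{Lower bounds}
In this section the player may be randomized and may use unlimited computation.
It knows $n$, $T$, $\alpha$, $\bm\nu$, and an upper bound on $|\combset|$.
Only its total number of calls is limited.
We draw the class, the algorithm, and the losses at random, independently of the
player. A lower bound on the average then holds for some fixed class, algorithm,
and environment.

\begin{lemma}\label{lem:simulation}
Let $(\hist_t)$ be a filtration such that $\vl_1,\dots,\vl_{t-1}$ are
$\hist_t$-measurable. For each $t$, let $\alg_t^\circ$ be a map on cost vectors
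and $\mathcal V_t\subset[0,1]^n$ a non-empty compact set, both determined by
$\hist_t$. Suppose that for all $\hist_t$-measurable $\vw\in\real_+^n$ and
$\vc\in[0,1]^n$,
\[
    \Pr[\alg_t(\vw)\ne\alg_t^\circ(\vw)]\le\eta,\qquad
    \Pr[\vc\in\combset\setminus\mathcal V_t]\le\eta .
\]
Then every player with at most $Q$ calls has expected loss at least
\[
    \sum_{t=1}^T\E\left[\min_{\vc\in\mathcal V_t}
    \vc\cdot\E[\vl_t\mid\hist_t]\right]-T^2(Q+1)\eta .
\]
\end{lemma}
\begin{proof}
Fix the player's random bits and run it with the answers of $\alg_t^\circ$.
If this run exceeds $Q$ calls or fails to give an output, complete it arbitrarily.
Its queries and its output in round $t$ are $\hist_t$-measurable.
Except with probability $T(Q+1)\eta$, all answers agree with the true ones and no
output lies in $\combset\setminus\mathcal V_t$.
On this event the run equals the true run, so its outputs lie in $\combset$, and
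hence in $\mathcal V_t$.
Replace every output outside $\mathcal V_t$ by an $\hist_t$-measurable element of
$\mathcal V_t$. The resulting run has expected loss at least the displayed sum.
Its loss differs from the true loss only on the exceptional event, and there by at
most $T$.
\end{proof}

\subsection{Optimality of the rate}
The idea is to make every solution that the player will need later expensive on a
hidden random set. A query that does not know this set is answered at least as
well by an earlier solution. A binary tree keeps the class small.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$, and let $k$ be an integer with $200\ln^2T\le k\le T/\kappa$.
For every player with at most $e^{k/(48\ln T)}$ calls, there are a class
$\combset\subset\{0,1\}^n$ with $\ln|\combset|=O(k\ln^2T)$, a fixed
$1$-approximation algorithm, and an oblivious $\kappa$-smooth environment such that
\[
    R_T(\rho)\ge\frac{\sqrt{\kappa kT}}{400\ln T}-1
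    \qquad\text{for every }\rho\ge1 .
\]
\end{theorem}
\begin{proof}
Choose $M=2^H$ with $2\sqrt{\kappa T/k}\le M<4\sqrt{\kappa T/k}$.
Then $2\kappa\le M\le T$.
Let $n=48TMH^2$, and divide $[n]$ equally into $4H$ colors.

\emph{The tree.}
Take a complete binary tree of depth $H$. A node $u$ at depth $h$ owns a set $U_u$
with $6T\,2^{H-h}(2H-h)$ coordinates of each color. The root owns $[n]$.
To \emph{open} an internal node $u$, split each color of $U_u$ uniformly at random
among the two children and a \emph{frozen} set $F_u$, with these sizes.
The frozen fraction is $1/(2H-h)$.
To open a leaf $u$, put each element of $U_u$ into $F_u$ independently with
probability $1/2$.
We open the nodes in preorder. Stage $m$ is the state after $m$ openings.
Its \emph{frontier} consists of the unopened nodes whose proper ancestors are all
open, and has at most $H+1$ nodes.

\emph{The class.}
A \emph{pattern} for $u$ is one color of $U_u$ with at most $2k$ elements deleted.
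Let $\combset_m$ consist of the indicator vectors of the following sets: the union
of $F_u$ over the open nodes, together with one pattern for each frontier node.
Let $\combset=\bigcup_m\combset_m$. Then
$|\combset|\le2M(4H(n+1)^{2k})^{H+1}$, as required.
The algorithm $\alg$ returns a cheapest solution. It breaks ties in favor of the
earliest stage, and then lexicographically.

\emph{The environment.}
Each leaf, in order, has a window of $\lfloor T/M\rfloor$ rounds.
In a round of the window of $v$, at most one coordinate is \emph{picked}, each
$i\in U_v$ with probability $\kappa/n$. This is possible because $|U_v|=n/(2M)$.
The loss vector is $\bm e_i$ if $i$ is picked and $i\notin F_v$, and is zero
otherwise. Leftover rounds are appended to the last window and have no picks.
Given the openings, the environment is oblivious, and it is $\kappa$-smooth with
$\nu(i)=\kappa/n$. The solution of the last stage has zero loss, so $L^\star=0$.

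\emph{The hidden stages are not returned.}
Let $t$ be in the window of $v$, and let $m$ be the stage just before $v$ is opened.
Let $\hist_t$ record the first $m$ openings, the picks before round $t$, and which
of these picks are frozen.
Let $\mathcal V_t=\bigcup_{m'\le m}\combset_{m'}$, and let $\alg_t^\circ$ be the
rule of $\alg$ restricted to these stages.
The number of picks in the window has mean at most $\kappa T/(2M^2)\le k/8$.
So it exceeds $k$ with probability at most $(e/8)^k\le e^{-k}$.

Condition on $\hist_t$, with at most $k$ picks so far in this window, and fix $\vw$.
Consider a node $u$ that is opened after stage $m$, and condition also on the
openings before it.
Let $U$ be $U_u$ without the coordinates picked so far. This removes elements only
if $u=v$. Let $\tau$ be the $k$th largest value of $\vw$ on $U$, and put
$W=\sum_{i\in U}\min\{w(i),\tau\}\ge k\tau$.
Delete the picked coordinates and the $k$ heaviest elements of $U$, and take the
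lightest color. This gives a pattern for $u$ of cost at most $W/(4H)$.
On the other hand, each element of $U$ is frozen with probability at least $1/(2H)$.
The Chernoff bound, which also holds for sampling without
replacement~\cite[Theorem~4]{hoeffding}, gives
\[
    \Pr\left[\sum_{i\in F_u\cap U}\min\{w(i),\tau\}<\frac W{4H}\right]
    \le e^{-k/(16H)} .
\]
(If $\tau=0$, the event is empty.)
Outside this event, $F_u$ alone costs at least as much as the best pattern for $u$.
Opening $u$ replaces that pattern by $F_u$ and patterns for its children, if any,
and changes nothing else. So it does not lower the optimal cost of the stage.
If this holds for all later nodes, then $\alg(\vw)=\alg_t^\circ(\vw)$.

Every element of $\combset\setminus\mathcal V_t$ equals the indicator of $F_v$ on
$U_v$. An $\hist_t$-measurable vector does so with probability at most
$2^{-(|U_v|-T)}\le e^{-k}$.
So Lemma~\ref{lem:simulation} applies with
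$\eta=2Me^{-k/(16H)}+e^{-k}\le3Te^{-k/(24\ln T)}$.
Its error term is at most $6T^3e^{-k/(48\ln T)}\le1$.

\emph{The loss.}
On $U_v$, every element of $\mathcal V_t$ is one color with at most $2k$ deletions.
It therefore contains at least $6TH-2k-T\ge3TH$ coordinates of $U_v$ that have not
been picked. Given $\hist_t$, each of them is unfrozen with probability $1/2$.
So its expected loss is at least $3TH\kappa/(2n)=\kappa/(32MH)$ in each of the
$M\lfloor T/M\rfloor\ge T/2$ regular rounds.
The total is at least $\sqrt{\kappa kT}/(256H)$, and $256H\le400\ln T$.
\end{proof}

This algorithm is a relax-based $\alpha$-approximation algorithm for every
$\alpha\ge1$, with the convex hull of $\combset$ as the relaxation, and it is its
own solver. So Theorem~\ref{thm:lower} matches both Theorem~\ref{thm:main}, for
fixed $\alpha$ and $\epsilon$, and Theorem~\ref{thm:relax} up to powers of $\ln T$.
It does not contradict the factor $\kappa^{1/4}$ in~\cite{hhsy}.
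In binary classification all solutions have the same size, so an exact algorithm
can also handle negative costs.

\subsection{Necessity of the relaxation}

\begin{theorem}\label{thm:separation}
Let $\alpha>1$ and $T\ge7$, and let $k$ be an integer with $3\ln T\le k\le T$.
For every player with at most $e^k$ calls, there are a class
$\combset\subset[0,1]^n$ with $\ln|\combset|=O(k\ln T)$, a round-dependent
$\alpha$-approximation algorithm, and an oblivious $2$-smooth environment such that
\[
    R_T(\alpha)\ge\frac{\alpha-1}{240(\alpha+1)}\,k^{1/4}T^{3/4}-2 .
\]
\end{theorem}
\begin{proof}
Let $X$ be a finite field of characteristic two with $T^2\le|X|<2T^2$.
The coordinates are the pairs $(x,b)\in X\times\{\pm1\}$.
Let $J=\lceil\sqrt{T/k}\rceil$ and $W=\lfloor T/J\rfloor$, so that $W\le kJ$ and
$JW\ge T/2$.

\emph{The environment.}
Draw independent uniform $\bm v_1,\dots,\bm v_{2J+1}\in\{\pm1\}^X$.
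Independently for each $x$, let $F(x)$ be the majority of the $v_j(x)$ with
probability $3/4$, and its negation otherwise.
There are $J$ windows of $W$ rounds. In window $j$, the loss vector is
$\bm e_{(x,-v_j(x))}$ for a fresh uniform $x$.
Leftover rounds are appended to the last window and have zero loss.
Given the $\bm v_j$, this environment is oblivious and $2$-smooth.

Let $\bm\mu_j=\E[\bm F\mid\bm v_1,\dots,\bm v_{j-1}]$.
A sum of $m$ uniform signs has mean absolute value at least $\sqrt{m/2}$, and takes
any given value with probability at most $1/\sqrt m$. Hence, for $j\le J$,
\begin{equation}\label{eq:majority}
    \E[F(x)v_j(x)]\ge\frac1{5\sqrt J},\qquad
    |\mu_{j+1}(x)-\mu_j(x)|\le\frac1{2\sqrt J}.
\end{equation}

\emph{The class.}
For $\bm\omega\in\real^X$, write $\bm\omega=\bm\omega'+\bm\omega''$, where
$\bm\omega'$ keeps $k$ entries of largest absolute value.
Let $\Xi\subset\{\pm1\}^X$ be obtained by applying a fixed non-trivial additive
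character to all polynomials over $X$ of degree less than $2k$.
The set $\Xi$ is closed under negation. The signs $\bm\xi$ given by a uniform
polynomial are uniform and $2k$-wise independent, so
\[
    \E[(\bm\omega\cdot\bm\xi)^{2k}]
    \ge\frac{(2k)!}{2^k}\sum_{|I|=k}\prod_{x\in I}\omega(x)^2
    \ge\frac{(2k)!}{2^kk!}\|\bm\omega''\|_2^{2k}
    \ge(k/e)^k\|\bm\omega''\|_2^{2k}.
\]
Let $V_j$ be the set of vectors $\bm\mu_j+2\bm\sigma+5\bm\xi$, where
$\bm\xi\in\Xi$ and $\bm\sigma\in\{0,\pm1\}^X$ has at most $k$ non-zero entries.
Since $5/\sqrt e>3$,
\begin{equation}\label{eq:shield}
    \min_{\bm f\in V_j}\bm\omega\cdot\bm f
    \le\bm\omega\cdot\bm\mu_j-2\|\bm\omega'\|_1-3\sqrt k\|\bm\omega''\|_2 .
\end{equation}
Put $\lambda=(\alpha-1)/(8(\alpha+1))$.
For $\bm f\in[-8,8]^X$, define $c_{\bm f}(x,b)=(1+\lambda bf(x))/2$, which lies
between $1/(\alpha+1)$ and $\alpha/(\alpha+1)$.
The class consists of $\vc^\star=\vc_{\bm F}/\alpha$ and all $\vc_{\bm f}$ with
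$\bm f\in V_1\cup\dots\cup V_J$. Its size is at most
$1+J(2|X|+1)^k|X|^{2k}$.
The vector $\vc^\star$ lies below all other solutions, so it is always optimal.

Given $\vw$ in window $j$, let $\omega(x)=w(x,1)-w(x,-1)$, and let $\bm f$ be the
lexicographically first minimizer of $\bm\omega\cdot\bm f$ over $V_j$.
The algorithm $\alg_t$ returns $\vc_{\bm f}$ if
$\bm\omega\cdot\bm f\le\bm\omega\cdot\bm F$, and $\vc^\star$ otherwise.
In the first case
$\vc_{\bm f}\cdot\vw\le\vc_{\bm F}\cdot\vw=\alpha\vc^\star\cdot\vw$.
So $\alg_t$ is an $\alpha$-approximation algorithm.

\emph{The best solution is not returned.}
For $t$ in window $j$, let $\hist_t$ record $\bm v_1,\dots,\bm v_{j-1}$ and the
earlier losses. Let $\alg_t^\circ$ always return $\vc_{\bm f}$.
Given $\hist_t$, the signs $F(x)$ are independent.
Their mean is $\mu_{j+1}(x)$ at the at most $W$ points seen in this window, and
$\mu_j(x)$ elsewhere. By (\ref{eq:majority}), the vector of means is within
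Euclidean distance $\sqrt k$ of $\bm\mu_j$.
By Hoeffding's inequality, with probability at least $1-e^{-2k}$,
\[
    \bm\omega''\cdot(\bm F-\bm\mu_j)\ge-3\sqrt k\|\bm\omega''\|_2 .
\]
Always $\bm\omega'\cdot(\bm F-\bm\mu_j)\ge-2\|\bm\omega'\|_1$.
These two bounds and (\ref{eq:shield}) imply $\alg_t(\vw)=\alg_t^\circ(\vw)$.

Let $\mathcal V_t$ be the set of all $\vc\in[0,1]^n$ with $c(x,1)+c(x,-1)=1$ for
every $x$. Then $\combset\setminus\mathcal V_t=\{\vc^\star\}$, and an
$\hist_t$-measurable vector equals $\vc^\star$ with probability at most
$(3/4)^{|X|}\le e^{-2k}$.
So Lemma~\ref{lem:simulation} applies with $\eta=e^{-2k}$, and its error term is
at most $1$.

\emph{The regret.}
At a point $x$ not yet seen in window $j$, the sign $v_j(x)$ is uniform given
$\hist_t$. So in each of the $JW$ regular rounds, every element of $\mathcal V_t$
has conditional expected loss at least $(1-1/T)/2$.
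By (\ref{eq:majority}), $\alpha\E[\vc^\star\cdot\vl_t]\le1/2-\lambda/(10\sqrt J)$
in these rounds. Therefore $R_T(\alpha)\ge\lambda T/(20\sqrt J)-2$.
The claim follows from $J\le2\sqrt{T/k}$.
\end{proof}

\section{Conclusion}
We showed that, in $\kappa$-smooth environments, any $\alpha$-approximation
algorithm yields $(1+\epsilon)\alpha$-regret
$\tilde O(\sqrt{\kappa T\ln|\combset|})$ for fixed $\alpha$ and $\epsilon$, with no
dependence on the dimension. This rate is optimal up to logarithmic factors in the
range of Theorem~\ref{thm:lower}.
For $\epsilon=0$ and no relaxation, we did not determine the best exponent of $T$.
By (\ref{eq:exact-ratio}) and our lower bounds, it lies between $3/4$ and $4/5$ for
round-dependent algorithms with $\alpha>1$, and between $1/2$ and $4/5$ for a fixed
algorithm. We also leave open whether Theorem~\ref{thm:relax} extends to adaptive
environments.

\end{document}
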